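# Rigidity of Invariant Representations under Noisy Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for out-of-distribution (OOD) prediction seek a representation that retains all information about the semantic factor and whose distribution ignores the variation factor. Such a representation always exists when the input is a noiseless injective function of the two factors. We determine when it exists under Gaussian noise. For a homeomorphic mechanism onto the input space and a light-tailed prior, at any positive noise level, it exists if and only if the semantic factor is a linear projection of the clean input, up to reparameterization, and is independent of the orthogonal component. When the variation factor may have nontrivial topology, the only further solutions are Laplacian algebras of polynomials. These include compact group invariants and also examples that come from no group. The result classifies Hájek's partially sufficient statistics in the Gaussian location model under a moment condition, and it characterizes when an invariant predictor is minimax for log loss. We also find the exact small-noise cost of approximate invariance, which can exceed the minimax risk by a factor arbitrarily close to the semantic dimension.

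## 1 Introduction

A predictor can fail in a new domain because it relies on a variation factor $v$ (e.g., background or illumination) whose relation to the semantic factor $s$ has changed. A widely used remedy is to learn one representation that behaves identically in all domains [2, 3, 4]. The hope is that invariance is free: the representation removes $v$ and loses nothing about $s$.

Liu et al. [1] question this hope. In their Causal Semantic Generative model (CSG), the input is $x=f(s,v)+\text{noise}$, and only the prior $p(s,v)$ changes across domains. They observe that noise makes the posterior $p(s|x)$ depend on the prior, and argue that one should share the generative mechanism instead of the encoder. For an unseen domain, their method CSG-ind predicts with the independent prior $p(s)p(v)$, intended as a neutral choice.

This argument leaves the central question open. A changing posterior does not rule out an invariant representation that is optimal in the worst domain. Nor does it say whether the independent prior, or any other prior, gives a posterior that is insensitive to $v$. Both issues reduce to one problem:

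> For which mechanisms is there an invariant representation that loses no semantic information in at least one domain?

We solve this problem for Gaussian noise, assuming an exponential moment and a condition on the range of $f$ that holds whenever the range has positive volume. The encoder may be any measurable or randomized map. Our contributions are as follows.

- We give a necessary and sufficient condition at each fixed noise level (Theorem 6). In the bijective setting of [1], the representation must be equivalent to a linear projection (Corollary 7). Neither a richer encoder nor a different prior avoids this.
- We show that the same condition decides whether invariant prediction is minimax over interventions on $v$ (Corollary 8).
- We compute the exact small-noise price of approximate invariance, for every smooth data manifold and for both regression and classification (Theorem 10).

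## 2 Related Work

**Invariant representations.** The existence of an invariant and sufficient feature is a common assumption [5]. It yields minimax guarantees when the causes of the label are observed [6]. Achille and Soatto [7] show that sufficiency and invariance are compatible when the label is a deterministic function of the input. Known obstructions involve mismatched supports or noninvertible encoders [8], or dependence between the label and the attribute to be removed [9]. We require invariance only conditionally on $s$, which is always possible without noise. The obstruction we find comes from the geometry of $f$.

**Changing the prior.** Prediction under an independent prior is also studied by Puli et al. [10] and Makar et al. [11], who give sufficient conditions for robustness. Puli et al. show in a linear Gaussian example that independence alone is not enough, and they optimize within a restricted class of representations. We characterize the mechanisms and priors for which imposing invariance has no cost.

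**Partial sufficiency.** Fraser [12] and Hájek [13] asked how to eliminate a nuisance parameter without losing information. A statistic is sufficient for $s$ in Hájek's sense if its law depends only on $s$ and it is sufficient after the nuisance is integrated against some $p(v|s)$. This is the property studied here. Product structures and compact group symmetries are the classical sources of examples; see Basu [14]. To our knowledge, no converse was known for general parameters of a Gaussian mean.

**Laplacian algebras.** Mendes and Radeschi [15] introduced these algebras to describe equidistant partitions of spheres. The averaging operator in Proposition 4 is theirs, and the example without a group belongs to the Clifford family of Radeschi [16]. Our result is that a statistical condition forces this algebraic structure.

**Tools.** We use the ridge inequality for Laplace transforms of positive measures [17] and the familiar device of taking high powers to remove a constant. Theorem 10 uses a van Trees type argument [18], and Corollary 8 uses the maximum-entropy characterization of minimax log loss [19].

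## 3 The Model

We consider the CSG of [1] with Gaussian noise:
$$x=f(s,v)+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_d),\qquad y\sim p(y|s),\qquad g(s):=\mathbb E[y|s].$$
Categorical labels are one-hot encoded. Any nonsingular noise covariance reduces to this case by whitening.

The latent spaces $\mathcal S,\mathcal V$ are $\sigma$-compact subsets of Euclidean spaces. The map $f$ is continuous, and its *leaves* $L_s:=f(s,\mathcal V)$ are pairwise disjoint, so the clean input determines $s$. Write $\Omega:=f(\mathcal S\times\mathcal V)$.

A *domain* is a prior $p(s,v)$ whose marginal $p(s)$ has full support. The conditional $p(v|s)$ is arbitrary. The domain is *diverse* if every $p(v|s)$ also has full support.

### 3.1 Invariance without Loss

A *representation* $\eta$ is a random element of a standard Borel space, generated from $x$ by a fixed Markov kernel.

**Definition 1.** A representation is *invariant* if its law given $(s,v)$ does not depend on $v$. It is *lossless* in a domain $p$ if $s\perp x\mid\eta$ under $p$. A domain is *neutral* if some invariant representation is lossless in it.

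The posterior $p(s|x)$ is lossless in $p$ and is a function of every lossless representation. So a prior is neutral exactly when its own posterior is invariant. This is the property one would want from the prior in CSG-ind.

### 3.2 Comparison with Other Criteria

Definition 1 agrees with criteria stated in terms of observed variables.

**Proposition 2.**

**(i)** Let $p$ be diverse, with $g(s)$ integrable and atomless. Consider the domains $(1+w)p$, where $|w(s,v)|\le1/2$ and $\mathbb E[w|s]=0$. The following are equivalent: $\eta$ is invariant; the law of $\eta$ is the same in these domains; $\mathbb E[y|\eta]$ is the same in these domains.

**(ii)** Let $g(s)$ be bounded and not a.s. constant. Then $\eta$ is lossless in $p$ if and only if $\mathbb E[y|x]$ is a function of $\eta$ in every domain proportional to $(1+w(s))p$ with $|w|\le1/2$.

Part (i) covers distribution matching [2] and invariant risk minimization [3]. Part (ii) says that a lossless representation supports Bayes-optimal prediction after small changes in $p(s)$, even for binary labels.

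## 4 Method

We describe two constructions. Section 5 shows that the first is exhaustive and the second is asymptotically optimal.

### 4.1 Exact Invariance

**Definition 3** ([15]). A *Laplacian algebra* on a Euclidean space $E$ is an algebra $\mathfrak A$ of real polynomials that contains $1$ and $|x|^2$ and is closed under the Laplacian $\Delta$.

Its *level sets* are the classes of points on which all members of $\mathfrak A$ agree. They are compact. Hilbert's basis theorem, applied to the polynomials $W(x)-W(x')$ with $W\in\mathfrak A$, gives a finite tuple $\rho=(\rho_1,\dots,\rho_m)$ in $\mathfrak A$ with the same level sets. Examples are the algebra of all polynomials, with $\rho(x)=x$, and the invariants of any compact group of orthogonal maps.

**Proposition 4.** Each level set $N$ carries a probability measure $\mu_N$ with support $N$ such that, for every $\sigma>0$:

**(i)** the law of $\rho(z+\sigma\epsilon)$ depends on $z$ only through $\rho(z)$;

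**(ii)** the density of $\mu_N*\mathcal N(0,\sigma^2I)$ is a function of $\rho(x)$.

The measure $\mu_N$ is the conditional law of a standard Gaussian vector on $N$. For a group, it is the uniform measure on an orbit. Given an orthogonal decomposition $\mathbb R^d=E\oplus F$, our representation is $\rho(x_E)$, where $x_E$ is the projection of $x$ onto $E$.

### 4.2 Approximate Invariance

Suppose $f$ is a smooth embedding. Write $\theta=(s,v)$, take all Jacobians with respect to $\theta$, and define
$$\Sigma(s,v):=Dg\,(Df^\top Df)^{-1}Dg^\top .$$
Let $f(\hat\theta)$ be a point of the data manifold nearest to $x$. The error of the plug-in predictor $g(\hat s)$ has covariance about $\sigma^2\Sigma(s,v)$, so its law depends on $v$. To remove this dependence, choose $\Gamma(s)\succ\Sigma(s,v)$ for all $v$ and output
$$\hat g:=g(\hat s)+\sigma\big(\Gamma(\hat s)-\Sigma(\hat\theta)\big)_+^{1/2}\zeta, \tag{1}$$
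where $\zeta$ is an independent standard Gaussian vector and $(\cdot)_+$ is the positive part. The best choice of $\Gamma$ is governed by
$$\tau(s):=\min\{\operatorname{tr}\Gamma:\ \Gamma\succeq\Sigma(s,v)\text{ for all }v\}.$$

## 5 Theory

We work at the population level. All proofs are in Appendix A. Call a subset of $\mathbb R^d$ *determining* if no nonzero entire function on $\mathbb C^d$ vanishes on it.

**Assumption 5.** (**Range**) $\Omega$ is determining. (**Tails**) $\mathbb E_p\,e^{c|f(s,v)|}<\infty$ for some $c>0$.

The tail condition holds for compact latent spaces, and for Gaussian priors with Lipschitz $f$. The range condition holds for every set of positive Lebesgue measure. It also holds for a $C^\infty$-dense set of embedded boxes of any positive dimension (Appendix A.3), so it allows data manifolds of high codimension.

### 5.1 Rigidity Theory

**Theorem 6 (rigidity).** Fix $\sigma>0$ and let Assumption 5 hold. The domain $p$ is neutral if and only if, after a translation of $\mathbb R^d$, there are

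- an orthogonal decomposition $\mathbb R^d=E\oplus F$,
- a Laplacian algebra $\mathfrak A$ on $E$, and
- a probability measure $\nu$ on $F$,

such that for $p$-almost every $s$, some level set $N_s$ of $\mathfrak A$ satisfies
$$L_s\subseteq N_s\times F,\qquad \operatorname{Law}\big(f(s,v)\mid s\big)=\mu_{N_s}\otimes\nu. \tag{2}$$
In that case $\rho(x_E)$ is invariant and lossless at every noise level. Every deterministic invariant lossless representation generates the same $\sigma$-field as $\rho(x_E)$, up to null sets.

Since leaves are disjoint, different values of $s$ in (2) have different level sets. Thus $s$ is equivalent to a polynomial function of the clean input. When $v$ ranges over a Euclidean space or a box, only linear polynomials are needed.

**Corollary 7 (linearity).** Let Assumption 5 hold, and let every leaf be closed and contractible. Then $p$ is neutral if and only if, for some orthogonal decomposition $\mathbb R^d=E\oplus F$,
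$$f(s,v)=f_E(s)+f_F(s,v),\qquad f_F(s,v)\text{ is independent of }s\text{ under }p.$$
Every deterministic invariant lossless representation is then equivalent to $x_E$.

The leaf condition holds when $f$ is a homeomorphism from $\mathbb R^{d_{\mathcal S}}\times\mathbb R^{d_{\mathcal V}}$ onto $\mathbb R^d$. It also holds when $f$ is injective and $\mathcal V$ is compact and convex.

**Remarks.** **(1)** (**Choice of prior**) Unless the semantic factor is linear in this sense, no light-tailed prior makes the posterior invariant. If it is linear, the variable that must be independent of $s$ is the orthogonal component $f_F$. This need not be the model's own coordinate $v$.

**(2)** (**Idea of the proof**) Consider the Gaussian smoothings of nonnegative functions. In a neutral domain, this cone is preserved by averaging over leaves and by multiplication by real exponentials. Alternating the two operations shows that the cone contains every power of the leafwise Laplace transform. Taking $n$-th roots gives a bound strong enough to force the leafwise second moment to be a quadratic polynomial. That polynomial produces $E$, and its commutators produce the Laplacian.

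### 5.2 OOD Generalization Theory

One might accept a loss in individual domains in exchange for the best worst-case risk. This weaker goal leads to the same condition.

**Corollary 8 (minimax prediction).** Let $\mathcal S,\mathcal V$ be compact and $\Omega$ determining. Let $y$ equal $g(s)$ plus independent standard Gaussian noise, with $g$ continuous and injective. Let $\mathcal Q$ be a nonempty, weakly closed, convex set of domains with a common marginal $p(s)$. Some predictor based on an invariant representation attains
$$\inf_q\ \sup_{p\in\mathcal Q}\ \mathbb E_p[-\log q(y|x)]$$
if and only if $\mathcal Q$ contains a domain of the form (2).

In particular, $\mathcal Q$ may contain all interventions on $v$. With contractible leaves and a nonlinear semantic factor, every invariant predictor then has a larger worst-case risk than the Bayes predictor of one suitably chosen prior.

### 5.3 Approximate Invariance Theory

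The obstruction cannot be removed by passing to a sequence of encoders.

**Proposition 9.** If a diverse domain is not neutral, then
$$\inf_\eta\big[I(\eta;v\mid s)+I(s;x\mid\eta)\big]>0.$$

The next result quantifies the cost of invariance for small noise. It does not need the range condition. The *risk* of a predictor is $\mathbb E|\hat g-g(s)|^2$, its excess squared or Brier loss over an oracle that sees $s$. The *invariance defect* is
$$\delta(\eta):=\mathbb E_p\,\mathrm{TV}\big(p(\eta|s,v),\,p(\eta|s)\big)\le\sqrt{I(\eta;v\mid s)/2}.$$

**Theorem 10 (price of invariance).** Let $\Theta=\mathcal S\times\mathcal V$ be a compact box. Let $f$ be a $C^1$ embedding of a neighborhood of $\Theta$ into $\mathbb R^d$, let $g$ be $C^1$ there, and let $p$ have a continuous positive density on $\Theta$. Divide all risks by $\sigma^2$ and let $\sigma\to0$.

**(i)** The Bayes risk under $p$ tends to $B:=\mathbb E\operatorname{tr}\Sigma(s,v)$.

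**(ii)** The minimax risk over all domains with marginal $p(s)$ tends to $M:=\mathbb E\max_v\operatorname{tr}\Sigma(s,v)$.

**(iii)** Among predictors based on representations with $\delta(\eta_\sigma)\to0$, the smallest lower limit of the risk under $p$ is $V:=\mathbb E\,\tau(s)$. Encoders of the form (1) attain it.

Moreover, $B\le M\le V\le d_{\mathcal S}M$, and the constant $d_{\mathcal S}$ is optimal. We have $V=B$ if and only if $\Sigma$ does not depend on $v$.

The plug-in predictor attains both $B$ and $M$. A minimax predictor pays only for the worst value of $v$. An invariant predictor must cover the errors of all values of $v$ at once, and these can point in different directions.

## 6 Examples

**The independent prior need not be neutral.** Let $f(s,v)=(s+v,v)$ on $\mathbb R^2$, in the spirit of [10]. The projection $x_1-x_2$ is invariant. By Corollary 7, a light-tailed prior is neutral exactly when $s+2v$ is independent of $s$. No independent prior $p(s)p(v)$ has this property.

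**Illumination.** Let $f(s,v)=(vs,v)$ and $g(s)=s$, with the uniform prior on $[-1,1]\times[1,2]$. The vectors $\partial_vf$ span $\mathbb R^2$, so no domain is neutral. Here $\Sigma=(1+s^2)/v^2$ and $V=2B$. Invariance doubles the risk in the small-noise limit.

**Lossy invariants are plentiful.** Let $A=\{x_1>h(x_2,\dots,x_d)\}$ for any measurable real function $h$. Define $s=\Pr(z+\sigma\epsilon\in A)$ and $v=(z_2,\dots,z_d)$. These are global coordinates for the clean input $z$, and $1_A(x)$ is invariant and informative. So invariance alone does not imply rigidity.

**A symmetry need not suffice.** Let $f(s,v)=(R_vs,v)$, where $s\in\mathbb R^2$, $v\in\mathbb R$, and $R_v$ is rotation by $v$. The representation $R_{-x_3}(x_1,x_2)$ is exactly invariant, and $\Sigma$ does not depend on $v$. Nevertheless, Corollary 7 excludes every light-tailed neutral domain.

**A symmetry is not necessary.** Take symmetric $16\times16$ matrices $P_0,\dots,P_8$ with $P_iP_j+P_jP_i=2\delta_{ij}I$. The forms $|x|^2$ and $x^\top P_ix$ generate a Laplacian algebra, since their Laplacians are constant and the inner products of their gradients lie in their span. Its nonzero level sets are the 7-spheres of the octonionic Hopf fibration [16]. The $P_i$ generate the full matrix algebra, so the only isometries preserving every level set are $\pm I$. Proposition 4 still gives an invariant lossless representation.

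**The factor $d_{\mathcal S}$.** Let $g(s)=s$ and $f(s,v)=(A(v)s,\lambda v)$, with $v\in[0,1]$ and $A(v)$ smooth, positive and diagonal. Then $\Sigma=A(v)^{-2}+O(\lambda^{-2})$. Choose $A(v)^{-2}$ to have trace one, with each diagonal entry exceeding $1-\kappa$ for some $v$. As $\lambda\to\infty$, we get $M\to1$ and $\liminf V\ge d_{\mathcal S}(1-\kappa)$.

## 7 Conclusion and Discussion

Under Gaussian noise and Assumption 5, invariance is free exactly when the model consists of an independent orthogonal component and a Laplacian algebra. For a bijective CSG, only linear semantic factors qualify. This gives a precise form to the argument of [1] for sharing the mechanism across domains. The mechanism determines a minimax predictor, whereas requiring an invariant representation can exclude every such predictor.

Three questions remain open. Theorem 6 does not cover non-determining ranges, such as finite sets or piecewise affine manifolds of positive codimension. We have not classified invariant representations that lose information. Finally, the proof uses Gaussian noise in an essential way.

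# Appendix

## A Proofs

Except in A.5, we rescale so that $\sigma=1$. Let $\phi$ be the standard Gaussian density and define
$$Th(z):=\int h(x)\phi(x-z)\,dx.$$
On polynomials, $T=e^{\Delta/2}$ is a bijection. On a Euclidean space $E$, let $\gamma$ be the standard Gaussian measure, $\omega(x)=|x|^2$, and $\mathcal E=x\cdot\nabla$. Viewing $\omega$ as a multiplication operator,
$$[\Delta,\omega]=4\mathcal E+2\dim E,\qquad[\mathcal E,\omega]=2\omega. \tag{3}$$

### A.1 Proof of Proposition 4

Let $\mathcal G$ be the $\sigma$-field generated by $\mathfrak A$. It equals that generated by $\rho$, because each member of $\mathfrak A$ is a continuous function of the proper map $\rho$. Put $\mathsf R:=\mathbb E_\gamma[\,\cdot\mid\mathcal G]$.

**(1) $\mathfrak A$ is dense in $L^2(\mathcal G,\gamma)$.** Suppose $h$ in this space is orthogonal to $\mathfrak A$, and let $W\in\mathfrak A$. The image of the signed measure $hW\gamma$ under $\omega$ has an exponential moment, and all its moments vanish. So it is zero, and $\int_{|x|\le t}hW\,d\gamma=0$ for every $t$. On each ball, $\mathfrak A$ is an algebra of bounded functions generating $\mathcal G$. The monotone class theorem gives $h=0$.

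**(2) Commutation.** By (3), $\mathfrak A$ is closed under $\mathcal E$, so it is the sum of its homogeneous parts $\mathfrak A_n$. It is closed under $T^{\pm1}$, so also $\mathfrak A=\bigoplus_nT^{-1}\mathfrak A_n$.

The map $T^{-1}$ sends homogeneous polynomials of degree $n$ onto the $n$-th Hermite space. These spaces are mutually orthogonal eigenspaces of $\Delta-\mathcal E$. Hence $\mathsf R$ maps polynomials into $\mathfrak A$ and commutes with $\Delta-\mathcal E$. It also commutes with $\omega$. Since
$$[\Delta-\mathcal E,\omega]=4\mathcal E+2\dim E-2\omega,$$
it commutes on polynomials with $\mathcal E$, and therefore with $\Delta$ and $T$.

**(3) The measures.** Let $z\in N$. If a polynomial $P$ is nonnegative on a centered open ball containing $z$, then so is $\mathsf RP$, because the ball lies in $\mathcal G$. Thus $P\mapsto\mathsf RP(z)$ is integration against a compactly supported probability measure $\mu_N$, which depends only on $N$. Taking $P=|\rho-\rho(z)|^2$ shows that $\mu_N$ is carried by $N$.

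**(4) Invariance and sufficiency.** Put $e_z(x)=e^{\langle z,x\rangle-|z|^2/2}$ and $k_N=\int e_w\,\mu_N(dw)$. For every polynomial $P$,
$$\int Pk_N\,d\gamma=\mathsf RTP(z)=T\mathsf RP(z)=\int P\,\mathsf Re_z\,d\gamma.$$
So $k_N=\mathsf Re_z$. The right side is the $\gamma$-density of $\mathcal N(z,I)$ restricted to $\mathcal G$, which proves (i). The left side is the $\gamma$-density of $\mu_N*\gamma$, which proves (ii). Since $\mathsf R$ preserves homogeneous degree, dilations permute the measures $\mu_N$. Both statements therefore hold for all $\sigma$.

**(5) Full support.** The polynomial $\mathsf R\langle z,\cdot\rangle^n$ is homogeneous of degree $n$ and bounded at $x$ by $(|z||x|)^n$. We may therefore compare power series in $k_N=\mathsf Re_z$, obtaining
$$\int\langle x,w\rangle^n\mu_N(dw)=\big(\mathsf R\langle z,\cdot\rangle^n\big)(x).$$
The right side is constant for $x\in N$. So the law of $\langle x,w\rangle$ under $\mu_N$ is the same for all $x\in N$. Its support contains $|z|^2$ when $x\in\operatorname{supp}\mu_N$, and hence for every $x\in N$. As $N$ lies on the sphere of radius $|z|$, this forces $x\in\operatorname{supp}\mu_N$. ∎

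### A.2 Proof of the Rigidity Theorem 6

We prove necessity for an arbitrary partition, with no product structure or continuity. Together with Proposition 4, this gives the classification of Hájek sufficiency.

**Theorem 6′.** Let a determining set $\Omega\subseteq\mathbb R^d$ be partitioned into Borel sets $L_s$, and let $\Pi_s$ be a probability measure on $L_s$. Assume $\int e^{c|z|}d\Pi_o<\infty$ for some index $o$ and some $c>0$. Put $q_s=\Pi_s*\phi$ and $q=q_o$. Let $\mathcal A$ be the $\sigma$-field generated by the ratios $q_s/q$ and the Lebesgue null sets.

Suppose the restriction of $\mathcal N(z,I)$ to $\mathcal A$ is constant on each $L_s$. Then, after a translation, there are $E,F,\mathfrak A,\nu$ as in Theorem 6 and level sets $N_s$ such that, for every $s$,
$$L_s=\Omega\cap(N_s\times F),\qquad\Pi_s=\mu_{N_s}\otimes\nu.$$

*Proof.* Let $\Lambda:=\mathbb E_q[\,\cdot\mid\mathcal A]$, and let $\|\cdot\|_r$ be the norm of $L^r(q)$.

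**Step 0: estimates.** If $\Pi_s$ gives mass at least $1/2$ to the centered ball of radius $R$, then
$$q_s(x)\ge\tfrac12(2\pi)^{-d/2}e^{-(|x|+R)^2/2}. \tag{4}$$
In particular, $\phi(x-a)/q(x)\le Ce^{(|a|+R)|x|}$. For $r>1$ and $a,u\in\mathbb R^d$, Hölder's inequality and the formula for $\phi$ give
$$T|h|(a)\le C_re^{C_r|a|^2}\|h\|_r,\qquad |Th(a+iu)|\le e^{|u|^2/2}\,T|h|(a). \tag{5}$$
So $Th$ is entire for $h\in L^r(q)$. Since $\Omega$ is determining, uniqueness of Laplace transforms gives, for such $h$,
$$Th=0\text{ on }\Omega\quad\Longrightarrow\quad h=0\text{ a.e.} \tag{6}$$

Let $\mathcal D$ be the algebra of smooth functions whose derivatives of every order, including order zero, grow at most polynomially. Then $\mathcal D\subset L^2(q)$.

We claim that $\log q_s\in\mathcal D$. Let $Z\sim\Pi_s$ and $X=Z+\epsilon$. By (4),
$$\mathbb E\big[e^{|Z-x|^2/2}\mid X=x\big]=(2\pi)^{-d/2}/q_s(x)\le2e^{(|x|+R)^2/2}.$$
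So each conditional moment of $Z-x$ grows polynomially in $x$. The derivatives of $\log q_s$ are polynomials in these moments, and (4) controls $\log q_s$ itself. This proves the claim.

**Step 1: averaging over leaves.** Let $h\ge0$ or $h\in L^2(q)$. By hypothesis, $T\Lambda h$ is constant on $L_s$. It therefore equals its $\Pi_s$-average $\int(\Lambda h)q_s$. Since $q_s/q$ is $\mathcal A$-measurable, this integral is $\int hq_s$. Thus
$$T\Lambda h(z)=\int Th\,d\Pi_s\qquad(z\in L_s). \tag{7}$$
For signed $h$ we apply this to $h^\pm$, and (5) guarantees finiteness.

For a polynomial $P$, define the entire function
$$\mathsf KP:=T\Lambda T^{-1}P.$$
On $L_s$ it equals $\int P\,d\Pi_s$. Consequently, if a polynomial $W$ is constant on each leaf, then
$$\mathsf K(WP)=W\,\mathsf KP \tag{8}$$
on $\Omega$, and hence everywhere.

**Step 2: all powers are smoothings of nonnegative functions.** For real $\xi$ with $|\xi|\le c/2$, define
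$$M_\xi h(x):=e^{\langle\xi,x\rangle-|\xi|^2/2}h(x-\xi).$$
A change of variables gives $TM_\xi h(z)=e^{\langle\xi,z\rangle}Th(z)$. Set
$$h_0=1,\qquad h_n=\Lambda M_\xi h_{n-1}\ge0,\qquad b_\xi=Th_1.$$

We first check that $h_n\in L^r(q)$ for all $1<r<2$. Let $h\ge0$ be $\mathcal A$-measurable and $r<r'<2$. The same change of variables and Hölder's inequality give
$$T\big((M_\xi h)^r\big)(z)=e^{r\langle\xi,z\rangle+(r-1)|\xi|^2/2}\,\mathbb E\big[e^{(r-1)\langle\xi,\epsilon\rangle}h(z+\epsilon)^r\big]\le Ce^{r\langle\xi,z\rangle}\big(T(h^{r'})(z)\big)^{r/r'}.$$
On $L_o$ the last factor is the constant $\|h\|_{r'}^r$. Integrating against $\Pi_o$ yields $\|M_\xi h\|_r\le C\|h\|_{r'}$. As $\Lambda$ is a contraction, the integrability follows by induction.

By (7), for $z\in L_s$,
$$Th_n(z)=\int e^{\langle\xi,w\rangle}\,Th_{n-1}(w)\,\Pi_s(dw)=b_\xi(z)\,Th_{n-1}(z),$$
because $Th_{n-1}$ is constant on $L_s$. Hence $Th_n=b_\xi^n$ on $\Omega$, and so on $\mathbb C^d$. The second bound in (5) now reads
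$$|b_\xi(a+iu)|^n\le e^{|u|^2/2}\,b_\xi(a)^n.$$
Taking $n$-th roots and letting $n\to\infty$, we obtain
$$|b_\xi(a+iu)|\le b_\xi(a)\qquad(a,u\in\mathbb R^d). \tag{9}$$

**Step 3: the second moment is quadratic.** Let $Q:=\mathsf K|z|^2=T\Lambda(|x|^2-d)$. For a unit vector $\xi$, as $t\to0$,
$$M_{t\xi}1+M_{-t\xi}1=2+t^2(\langle\xi,x\rangle^2-1)+o(t^2)\quad\text{in }L^2(q).$$
Apply $T\Lambda$, use (5) and (9), and sum over an orthonormal basis. This gives
$$\operatorname{Re}Q(a+iu)\le Q(a). \tag{10}$$

On real points $Q\ge-d$. For an upper bound, let $m=\log T\Lambda(e^{c|x|/2})(a)$. By (5), $0\le m\le C(1+|a|^2)$. Apply the positive functional $h\mapsto T\Lambda h(a)$ to the inequality $t^2\le2m^2+4e^{t-m}$ with $t=c|x|/2$. We get $Q(a)\le C(1+|a|)^4$.

By (10), $\operatorname{Re}Q(z)\le C(1+|z|)^4$ on $\mathbb C^d$. The Borel–Carathéodory inequality on complex lines shows that $Q$ is a polynomial of degree at most four. Its coefficients are real.

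The quartic part $Q_4$ is nonnegative on $\mathbb R^d$, since $Q$ is bounded below. On the other hand, (10) gives
$$t^4Q_4(u)+O(t^2)=\operatorname{Re}Q(itu)\le Q(0).$$
So $Q_4=0$. The lower bound then removes the cubic part.

Move the origin to a minimizer of $Q$. In the new coordinates,
$$\mathsf KP_0=Q=z^\top Az+\text{const},\qquad A\succeq0,$$
where $P_0$ is a quadratic polynomial with leading part $|z|^2$. Since $T^{-1}Q=\Lambda T^{-1}P_0$, the function $x^\top Ax$ is $\mathcal A$-measurable.

**Step 4: the orthogonal decomposition.** The operators $x_j-\partial_j$ commute. Gaussian integration by parts gives
$$T\big(P(x-\nabla)h\big)=P\cdot Th\qquad(h\in\mathcal D).$$
Let $h\in\mathcal D$ be $\mathcal A$-measurable, so that $Th$ is constant on leaves. By (7), on $\Omega$,
$$T\Lambda\big(P_0(x-\nabla)h\big)=Q\cdot Th=T\big(Q(x-\nabla)h\big).$$
By (6),
$$\Lambda\big(P_0(x-\nabla)h\big)=Q(x-\nabla)h.$$
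This identity also applies to $h^2$ and to $1$. A second-order operator $D$ with symmetric leading coefficient matrix $G$ satisfies
$$D(h^2)-2hDh+h^2D1=2\nabla h^\top G\nabla h.$$
Since $\Lambda$ commutes with multiplication by $h$, we conclude that
$$\Lambda|\nabla h|^2=\nabla h^\top A\nabla h. \tag{11}$$

Take $h=x^\top Ax$. Then
$$x^\top A^3x=\Lambda(x^\top A^2x)\le\|A\|\,\Lambda(x^\top Ax)=\|A\|\,x^\top Ax.$$
So $\|A\|^3\le\|A\|^2$, which means $A\preceq I$.

For general $h$ as above, integrating (11) against $q$ gives $\int\nabla h^\top(I-A)\nabla h\;q=0$. Since $q>0$ and $I-A\succeq0$,
$$(I-A)\nabla h\equiv0.$$
The choice $h=x^\top Ax$ shows that $A^2=A$. Let $E$ be the range of this orthogonal projection, and let $F=E^\perp$. The choice $h=\log(q_s/q)$ shows that every generator of $\mathcal A$ depends only on $x_E$. Therefore every $\mathsf KP$ depends only on $z_E$.

**Step 5: the Laplacian algebra.** From now on $\omega,\mathcal E,\Delta$ act in the $E$ variables. The function $\omega=|z_E|^2$ is constant on leaves, since it differs from $Q$ by a constant. By (8), $\mathsf K$ commutes with $\omega$.

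The function $\omega$ is also $\mathcal A$-measurable, so $\Lambda$ commutes with it. Since $T(x_jh)=(z_j+\partial_j)Th$, it follows that $\mathsf K$ commutes with
$$\omega(z+\nabla)=\omega+2\mathcal E+\dim E+\Delta.$$
By (3), the commutator of this operator with $\omega$ is $4\omega+4\mathcal E+2\dim E$. Hence $\mathsf K$ commutes with $\mathcal E$, and then with $\Delta$.

If $P$ is homogeneous of degree $n$ in $z_E$, then $\mathsf KP$ is an entire function of $z_E$ with $\mathcal E\mathsf KP=n\,\mathsf KP$. So it is a homogeneous polynomial of degree $n$.

Let $\mathfrak A$ be the range of $\mathsf K$. By (8), it is exactly the set of polynomials that are constant on each leaf. Thus it is an algebra of polynomials on $E$. It contains $1$ and $\omega$ and is closed under $\Delta$, so it is Laplacian. Each leaf lies in some $N_s\times F$.

**Step 6: the conditional laws.** Let $\nu$ be the $F$-marginal of $\Pi_o$. Let $P$ and $H$ be polynomials on $E$ and $F$, respectively. By Step 5, $\mathsf KH$ is constant, and evaluating it on $L_o$ gives $\mathsf KH=\nu(H)$.

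We have $\gamma(P)=(e^{\Delta/2}P)(0)$. Since $\mathsf K$ commutes with $\Delta$ and preserves degree in $z_E$,
$$\gamma\big(\mathsf K(PH)\big)=\gamma(P)\,\nu(H).$$
Replace $P$ by $WP$, with $W\in\mathfrak A$. By (8),
$$\gamma\big(W\,\mathsf K(PH)\big)=\nu(H)\,\gamma(WP)=\nu(H)\,\gamma(W\,\mathsf RP).$$
Both $\mathsf K(PH)$ and $\mathsf RP$ lie in $\mathfrak A$, so $\mathsf K(PH)=\nu(H)\,\mathsf RP$.

Evaluating on $L_s$ shows that $\Pi_s$ and $\mu_{N_s}\otimes\nu$ have the same moments. The latter has an exponential moment, so the two measures are equal. Different leaves carry different measures, and hence have different $N_s$. This gives $L_s=\Omega\cap(N_s\times F)$. ∎

**Proof of Theorem 6.** Suppose $\eta$ is invariant and lossless in $p$. Let $\Pi_s$ be the law of $f(s,v)$ given $s$. The posterior has density $q_s(x)/p(x)$ with respect to $p(s)$, and it is a function of $\eta$. By Fubini's theorem, there is a set $\mathcal S'$ of full measure such that, for each $s\in\mathcal S'$, this density is a.s. a function of $\eta$. We may also assume that $\Pi_s$ has an exponential moment for $s\in\mathcal S'$.

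All the laws $\mathcal N(z,I)$ have the same null sets. So each event in the $\sigma$-field $\mathcal A$ built from $\mathcal S'$ coincides a.s., for every $z$, with one fixed event determined by $\eta$. Its probability is therefore constant on leaves. Since $\mathcal S'$ is dense, $f(\mathcal S'\times\mathcal V)$ is dense in $\Omega$ and hence determining. Theorem 6′ gives (2).

Conversely, assume (2). Then $\rho(f(s,v)_E)$ is independent of $v$ for almost every $s$, and by continuity for all $s$. Proposition 4(i) gives invariance. By Proposition 4(ii), $p(x|s)$ is a function of $(s,\rho(x_E))$ times a function of $x_F$ alone. This gives losslessness. Both arguments apply at every noise level.

Finally, let $\eta$ be any deterministic invariant lossless representation. For $s$ in a set of full measure, the proof of (7) applies with its $\sigma$-field in place of $\mathcal A$. The same holds for $\rho(x_E)$. Use a common such set and a common index $o$. By (6), the two conditional expectation operators agree. So the two $\sigma$-fields agree up to null sets. ∎

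### A.3 Proofs of the Corollaries and the Range Condition

**Proof of Corollary 7.** Sufficiency is Theorem 6 with $\mathfrak A$ the algebra of all polynomials on $E$.

For necessity, assume (2) and pick $w\in\operatorname{supp}\nu$. Since $L_s$ is closed and $\mu_{N_s}$ has full support,
$$N_s\times\{w\}\subseteq L_s\subseteq N_s\times F.$$
Thus $N_s$ is a retract of $L_s$, and so it is contractible.

The functions
$$2\langle\nabla\rho_i,\nabla\rho_j\rangle=\Delta(\rho_i\rho_j)-\rho_i\Delta\rho_j-\rho_j\Delta\rho_i$$
lie in $\mathfrak A$. So the rank of $D\rho$ is constant on each level set. It is maximal off the zero set of some nonzero polynomial $J$. By the constant rank theorem, the level set through any point with $J\ne0$ is a compact manifold without boundary. If it is contractible, it is a point.

Hence, for every polynomial $P$ on $E$, the polynomial $J\cdot(\mathsf RP-P)$ vanishes on almost every leaf. The union of these leaves is determining, so $\mathsf RP=P$. Thus $\mathfrak A$ contains all polynomials, every $N_s$ is a point, and (2) is the stated condition. Continuity extends the decomposition of $f$ to all $s$. ∎

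**Proof of Corollary 8.** Let $H(p)=\mathbb E_p[-\log p(y|x)]$. By compactness of the latent spaces, all densities $p(x,y)$ and $p(x)$ lie between fixed positive multiples of Gaussian densities. They depend pointwise continuously on the prior. So $H$ is continuous and has a maximizer $p^*$ on $\mathcal Q$.

For $p\in\mathcal Q$, put $p_t=(1-t)p^*+tp$. Then
$$H(p^*)\ge H(p_t)\ge(1-t)H(p^*)+t\,\mathbb E_p[-\log p_t(y|x)].$$
Rearranging and letting $t\downarrow0$ gives $\mathbb E_p[-\log p^*(y|x)]\le H(p^*)$. So the minimax value is $H(p^*)$.

For invariant $\eta$, the law of $(y,\eta)$ is the same throughout $\mathcal Q$. Its best risk is
$$H(y|\eta)=H(p^*)+I_{p^*}(y;x\mid\eta).$$
The last term vanishes exactly when $p^*(y|x)$ is a function of $\eta$. Gaussian convolution and $g$ are injective, so this is equivalent to losslessness in $p^*$. Conversely, if $\eta$ is lossless in some $p\in\mathcal Q$, then $H(y|\eta)=H(p)\le H(p^*)$. Theorem 6 completes the proof. ∎

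**Determining manifolds.** Let $w_0(t)=t$ and $w_j(t)=e^{-1/t^j}$ for $j\ge1$. For each nonzero entire function $U$ on $\mathbb C^{d+1}$, there is an $n$ such that
$$|U(w_0(t),\dots,w_d(t))|\ge w_d(t)^n\quad\text{for small }t>0.$$
This follows by induction on $d$: factor out the largest power of the last variable, and use that $w_d$ is smaller than every power of $w_{d-1}$.

Hence $c(t)+\kappa(w_1(t),\dots,w_d(t))$ traces a determining set for every polynomial curve $c$ and every $\kappa\ne0$. Approximate a smooth embedding of a box by a polynomial map, and add this perturbation with $t$ a coordinate of the box starting at zero. This proves the density claim after Assumption 5.

### A.4 Proofs of Propositions 2 and 9

Call a bounded function $w(s,v)$ *centered* if $\mathbb E[w|s]=0$. We use the following criterion in a diverse domain:
$$\mathbb E[w\,\psi(\eta)]=0\text{ for all centered }w\text{ and bounded }\psi\quad\Longrightarrow\quad\eta\text{ is invariant}. \tag{12}$$
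Indeed, $u(s,v)=\mathbb E[\psi(\eta)|s,v]$ is continuous. Taking $w=u-\mathbb E[u|s]$ shows that $u(s,\cdot)$ is constant for almost every $s$, and hence for all $s$.

**Proof of Proposition 2.** (i) Invariance fixes the law of $(s,\eta)$ across these domains, which implies both other conditions. Equality of the laws of $\eta$ is the hypothesis of (12).

Suppose $r(\eta)=\mathbb E[y|\eta]$ is common to the domains. Then $\mathbb E[w\,(g(s)-r(\eta))\psi(\eta)]=0$ for all centered $w$ and bounded $\psi$. Replacing $w$ by $h(s)w$ with $h$ bounded gives
$$(g(s)-r(\eta))\,\mathbb E[w|s,\eta]=0\quad\text{a.s.}$$
Gaussian noise makes the law of $(s,\eta)$ equivalent to the product of its marginals. Since $g(s)$ is atomless, $g(s)\ne r(\eta)$ a.s. So $\mathbb E[w|s,\eta]=0$, and (12) applies.

(ii) Reweighting by a function of $s$ preserves losslessness, which proves one direction. For the other, let $g_1$ be a coordinate of $g$ that is not a.s. constant. For bounded $h(s)$, put $c_h=\operatorname{Cov}(g_1,h\mid x)$. Reweighting by $1+th$ changes $\mathbb E[g_1|x]$ by
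$$\frac{t\,c_h}{1+t\,\mathbb E[h|x]}.$$
Expanding at $t=0$ shows that $c_h$ and $c_h\mathbb E[h|x]$ are functions of $\eta$. Since $c_{g_1}>0$, so is $\mathbb E[g_1|x]$. At each $x$, at least one of $c_h$ and $c_{h+g_1}$ is nonzero. Thus $\mathbb E[h|x]$ is a function of $\eta$ for every $h$. ∎

**Proof of Proposition 9.** Suppose both information terms tend to zero along a sequence $\eta_n$. Let $h(s)$ be bounded and vector valued. Pinsker's inequality gives $\mathbb E[h|\eta_n]-\mathbb E[h|x]\to0$ in $L^1$, and also $\delta(\eta_n)\to0$. So, for centered $w$ and bounded Lipschitz $\psi$,
$$\mathbb E\big[w\,\psi(\mathbb E[h|x])\big]=\lim_n\mathbb E\big[w\,\psi(\mathbb E[h|\eta_n])\big]=0.$$
Choose bounded functions $h_1,h_2,\dots$ whose integrals determine probability measures on $\mathcal S$. The representation $(\mathbb E[h_j|x])_{j\ge1}$ is lossless. By a monotone class argument and (12), it is invariant. So the domain is neutral. ∎

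### A.5 Proof of Theorem 10

For a predictor $\hat g$, write $W_\sigma=(\hat g-g(s))/\sigma$.

**(1) Lower bounds.** Take a subsequence attaining the lower limit of $\mathbb E|W_\sigma|^2$, which we may assume finite. Along a further subsequence, $(\theta,\epsilon,W_\sigma)$ converges in law to some $(\theta,\epsilon,W)$, and $\mathbb E|W|^2\le\liminf\mathbb E|W_\sigma|^2$.

For smooth compactly supported $\psi$, let $G_\sigma(\theta)=\mathbb E[\psi(W_\sigma)|\theta]$. Differentiating the Gaussian density and $g$ in a direction $u$ gives
$$\sigma\,\partial_uG_\sigma(\theta)=\mathbb E\big[\psi(W_\sigma)\langle Df\,u,\epsilon\rangle-\langle\nabla\psi(W_\sigma),Dg\,u\rangle\,\big|\,\theta\big].$$
Integrate in $d\theta$ against a smooth function supported in the interior of $\Theta$. After integration by parts, the left side tends to zero. Since $p$ has a continuous positive density, we may pass to the limit on the right. Thus, almost surely,
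$$\mathbb E[\psi(W)\langle Df\,u,\epsilon\rangle\mid\theta]=\mathbb E[\langle\nabla\psi(W),Dg\,u\rangle\mid\theta].$$
By truncation, this extends to $\psi(W)=\langle a,W\rangle$. Put $C(\theta)=\mathbb E[WW^\top|\theta]$. The Cauchy–Schwarz inequality gives
$$\langle a,Dg\,u\rangle^2\le a^\top C(\theta)a\;|Df\,u|^2.$$
Optimizing over $u$ yields $C(\theta)\succeq\Sigma(\theta)$ a.s. This proves the lower bound $B$.

The minimax risk is at least the Bayes risk of any domain in the class. Apply the bound just proved with $p(v|s)\propto\exp(\beta\operatorname{tr}\Sigma(s,v))$ and let $\beta\to\infty$. This gives the lower bound $M$.

Now suppose $\delta(\eta_\sigma)\to0$. For continuous $\chi$ on $\Theta$, the function $\mathbb E[\chi|s]$ is continuous. Hence, for bounded continuous $\psi$,
$$\mathbb E\big[(\chi-\mathbb E[\chi|s])\psi(W)\big]=\lim\mathbb E\big[(\chi-\mathbb E[\chi|s])\psi(W_\sigma)\big]=0.$$
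So $W\perp v\mid s$, and $C$ depends only on $s$. By continuity of $\Sigma$, for almost every $s$ we have $C(s)\succeq\Sigma(s,v)$ for all $v$. Thus $\operatorname{tr}C(s)\ge\tau(s)$, which gives the lower bound $V$.

**(2) Upper bounds.** Choose $\hat\theta$ measurably to minimize $|x-f(\cdot)|$ over a slightly larger compact box. There $f$ is bi-Lipschitz, so $|\hat\theta-\theta|\le C\sigma|\epsilon|$. Linearizing $f$ gives
$$\hat\theta-\theta=\sigma(Df^\top Df)^{-1}Df^\top\epsilon+o(\sigma),$$
uniformly for $\theta\in\Theta$ and bounded $\epsilon$. So the scaled conditional risk of $g(\hat s)$ tends to $\operatorname{tr}\Sigma(\theta)$ uniformly. This proves (i) and (ii).

The function $\tau$ is continuous, by uniform continuity of $\Sigma$. Fix $\kappa>0$. At each $s$, add a small multiple of $I$ to an optimal covering matrix. The result is strictly feasible near $s$. A partition of unity then gives a continuous $\Gamma$ with
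$$\Gamma(s)\succ\Sigma(s,v)\ \text{ for all }v,\qquad\operatorname{tr}\Gamma(s)\le\tau(s)+\kappa.$$
Extend $\Gamma$ continuously to the larger box, and take $\eta=\hat g$ from (1).

Given $(\theta,\epsilon)$, the variable $W_\sigma$ is Gaussian. Its mean tends to $Dg(Df^\top Df)^{-1}Df^\top\epsilon$, and its covariance tends to $\Gamma(s)-\Sigma(\theta)\succ0$. Integrating over $\epsilon$, the law of $W_\sigma$ given $\theta$ converges in total variation to $\mathcal N(0,\Gamma(s))$. By dominated convergence, $\delta(\hat g)\to0$ and the scaled risk tends to $\mathbb E\operatorname{tr}\Gamma(s)\le V+\kappa$. Letting $\kappa\to0$ sufficiently slowly with $\sigma$ proves (iii).

**(3) Comparison of the constants.** The inequalities $B\le M\le V$ follow from the definitions. For fixed $s$, every $\Sigma(s,v)$ has its range in that of $Dg(s)$, which has dimension at most $d_{\mathcal S}$. The orthogonal projection onto this range, multiplied by $\max_v\operatorname{tr}\Sigma(s,v)$, is a covering matrix. So $V\le d_{\mathcal S}M$. The last example in Section 6 shows that the constant is optimal.

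If $V=B$, continuity gives $\tau(s)=\operatorname{tr}\Sigma(s,v)$ everywhere. An optimal covering matrix then equals $\Sigma(s,v)$ for every $v$, so $\Sigma$ does not depend on $v$. The converse is immediate. ∎
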